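\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mars}{\textsc{mars}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Long Time-Critical Jobs on Several Spot Markets:\\ A Harmonic Slack Threshold Behind the $\sqrt K$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job with a hard deadline can run on revocable spot instances from any of $n$ markets at unit price, or on a reliable on-demand instance at price $K$. For one market, randomization is known to reduce the competitive ratio from order $K$ to order $\sqrt K$. We show that this $\sqrt K$ is the critical point of a phase transition. In our model the job holds one instance at a time, the adversary is oblivious, and every launch incurs a changeover delay that takes time but is not billed. All ratios are for the limit in which the job is much longer than this delay.

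With two or more markets, every randomized scheduler has ratio at least $(K+2)/3$. Suppose now that the slack is less than $1/n$ of the deadline, and that a speed-up gives the online scheduler $\beta$ times the slack of the offline optimum. The optimal ratio is then $\Theta(K)$ for $\beta<H_n$, $\Theta(\sqrt K)$ for $\beta=H_n$, and $\Theta(1)$ for $\beta>H_n$, where $H_n$ is the harmonic number. Without speed-up and for $n\ge2$, we determine the optimal ratio exactly for loose deadlines and all $K$, and for sufficiently tight deadlines and large $K$. For two markets these cases cover every deadline. The main tool is a continuous-time marking policy whose competitive ratio for downtime is exactly $H_n$.
\end{abstract}

\section{Introduction}

Spot instances are several times cheaper than on-demand instances, but the provider may take them back at any moment. Each revocation forces a restart, and each restart uses up some of the slack between the job length $L$ and the deadline $D$. Wu et al.~\cite{wu} formalized the resulting scheduling problem. They showed that deterministic policies have a competitive ratio close to the price ratio $K$, which is also what one gets by ignoring spot instances.

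We start from the work of Bhuyan, Bhatia, Kodialam and Lakshman~\cite{ross}. Their scheduler \textsc{ross} rents an on-demand instance at a random time and achieves ratio $\sqrt K$ when the deadline is not too tight. Their analysis concerns one spot market and leaves out the changeover delay. A cloud user, however, can choose among many zones and regions, and current systems move jobs between them~\cite{skynomad}. Does the $\sqrt K$ guarantee survive this choice? If it does not, what determines the ratio?

The answer depends on how fast an online policy loses time compared with a clairvoyant one. With one market the two can lose time at the same rate. With $n$ markets the online policy must guess which one will last, and we prove that it loses time exactly $H_n=1+\frac12+\dots+\frac1n$ times faster in the worst case. Under a tight deadline, a scheduler with less than $H_n$ times the offline slack must buy a constant fraction of its work on demand. With more, it is competitive within a constant. The $\sqrt K$ law appears where the two balance, and the single-market problem lies at that point because $H_1=1$.

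\noindent\textit{Main Contributions:} The results below hold in the model of Section~\ref{sec:model}: equal spot prices, one instance at a time, an oblivious adversary, and an unbilled changeover delay that is short compared with the job.
\begin{itemize}
\item \textbf{Limit of Randomization:} For $n\ge2$ and every deadline, no randomized scheduler has ratio below $(K+2)/3$ (Theorem~\ref{thm:two}).

\item \textbf{Optimal Choice of Market:} We give a policy, Clocked Marking, that is $H_n$-competitive for downtime on arbitrary availability patterns. This constant is optimal (Theorem~\ref{thm:mark}). Our scheduler \mars{} turns any such policy into one that always meets the deadline (Theorem~\ref{thm:mars}).

\item \textbf{Exact Competitive Ratios:} For $n\ge2$ the optimal ratio is
\[
\CR=\begin{cases}
1+(K-1)\dfrac{(n-1)D}{nD-L} & \text{(loose)},\\[8pt]
1+(K-1)\Big(1-\dfrac1{H_n}\Big)\dfrac DL & \text{(tight)}.
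\end{cases}
\]
The first case requires $D\ge2L$. The second requires $1-L/D\le y_n$ and $K\ge 9D/(4(D-L))$, where $y_n\ge1/(nH_n)$ is explicit and equals $1/n$ for $n\le4$. We give two-sided bounds for the other deadlines (Theorem~\ref{thm:exact}).

\item \textbf{Phase Transition:} Fix $n$ and a deadline with $D-L<D/n$. If a speed-up multiplies the online slack by $\beta$, the optimal ratio is $\Theta(K)$, $\Theta(\sqrt K)$ or $\Theta(1)$ according as $\beta$ is below, at or above $H_n$. We also determine its order throughout the transition, which has width $K^{-1/2}$ (Theorem~\ref{thm:phase}). This result remains true when changeovers are billed (Corollary~\ref{cor}).
\end{itemize}

\section{Related Work}

The closest works are \cite{wu} and \cite{ross}, both on a single market. We use the changeover model and the safety-net rule of \cite{wu}, and the idea from \cite{ross} of protecting slack by random on-demand rentals. SkyNomad~\cite{skynomad} poses the multi-region problem and evaluates a prediction-based policy on real traces. Other systems replicate work across zones~\cite{marathe,skyserve}. We know of no earlier competitive analysis of the multi-region problem with changeover delays.

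Lechowicz et al.~\cite{soad} study deadline-constrained allocation in a metric space. Movement there costs money, whereas here it costs time and so interacts with the deadline. Awerbuch et al.~\cite{aafl} study the choice among machines of unknown future availability, with guarantees that hold with high probability. Speed augmentation is due to Kalyanasundaram and Pruhs~\cite{kp}.

Harmonic numbers are familiar from uniform metrical task systems~\cite{bls} and randomized marking for paging~\cite{fiat}. Our placement policy and our elimination inputs build on both. Those algorithms lose a factor of about two against the harmonic lower bound. The exact constant is known for paging~\cite{ms,acn}, and is known up to lower-order terms for uniform task systems~\cite{is}. A sharp threshold needs the exact constant in a setting where moves take time and can be interrupted, which is what Theorem~\ref{thm:mark} provides. Its clock is a form of the work function used in that literature. The moving-average step in \mars{} is the weak calibration property of tracking forecasts~\cite{msa}.

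\section{System Model}\label{sec:model}

We scale time so that $D=1$, and write $y=1-L\in(0,1)$ for the slack. We abbreviate $H=H_n$, and put $H_0=0$ and $v^+=\max\{v,0\}$. There are two kinds of instances.
\begin{itemize}
\item \textbf{Spot instances} come from $n$ markets. The input gives each market finitely many disjoint \emph{windows} $[u,v)\subseteq[0,1)$, which may abut. An instance can be launched at any time in a window and is revoked when that window closes. Spot compute costs $1$ per unit time.
\item \textbf{On-demand instances} can be launched at any time and are never revoked. Their compute costs $K>1$ per unit time.
\end{itemize}
A schedule makes finitely many launches and holds at most one instance at a time. An instance launched at time $s$ computes at unit rate from time $s+d$ until it is released or revoked. Here $d>0$ is the changeover delay. Completed work is never lost. Time in which nothing is computed is \emph{downtime}. Only compute is billed, except in Corollary~\ref{cor}.

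\subsection{Competitive Analysis}

An online scheduler knows all parameters and sees the state of every market up to the present. It may randomize, but it must meet the deadline on every input and for every outcome of its coins. The input does not depend on the coins. The offline optimum \opt{} knows the input. If it computes for time $\gamma$ on demand, it pays $L+(K-1)\gamma$.

\begin{definition}
The competitive ratio of a scheduler is the supremum, over inputs, of its expected cost divided by the cost of \opt{}. We write $\CR$ for the infimum of this ratio over all schedulers.
\end{definition}

We study long jobs, meaning the limit $d\to0$ with all other parameters fixed. Upper bounds on ratios refer to the upper limit, lower bounds refer to the lower limit, and $o(1)$ terms vanish as $d\to0$. The delay still matters in this limit, because windows may have length comparable to $d$.

\subsection{Impact of Additional Slack}

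A scheduler with \emph{slack factor} $\beta\in[1,1/y)$ needs only $1-\beta y$ units of compute time, while \opt{} still needs $L=1-y$. The deadline is the same for both. Equivalently, the scheduler's instances are faster by the factor $(1-y)/(1-\beta y)$ at unchanged prices. We write $\CR(\beta)$ for the optimal ratio, so $\CR=\CR(1)$. The scheduler's downtime in $[0,1]$, including the time after completion, is exactly $\beta y$.

\subsection{One Market v/s Several Markets}

A second market helps \opt{} far more than it helps an online scheduler.

\begin{theorem}\label{thm:two}
For every $n\ge2$, $y\in(0,1)$ and $K>1$, we have $\CR\ge(K+2)/3$.
\end{theorem}

All proofs are in Section~\ref{sec:proofs}. The next section finds the true constant and the amount of slack that removes the linear dependence on $K$.

\section{Randomized Scheduling Across Markets}

Our scheduler \mars{} (\textbf{M}ulti-market \textbf{A}daptive \textbf{R}andomized \textbf{S}cheduler) has two layers. A \emph{placement policy} uses spot instances only and tries to minimize downtime on a horizon $[0,T)$, starting with no instance. An outer layer decides when to use an on-demand instance in its place.

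\subsection{Choosing a Market}

Both layers use a \emph{clock} $w(t)$, a continuous function with $w(0)=0$. The \emph{age} at time $t$ of a window $[u,v)\ni t$ is $w(t)-w(u)$. Let $\alpha(t)$ be the largest age of an open window, or $0$ if none is open. The clock runs at unit rate while $\alpha(t)<d$ and stands still while $\alpha(t)=d$. Thus no age exceeds $d$. The clock is piecewise linear, depends only on the input, and can be maintained online.

\begin{lemma}\label{lem:clock}
Every schedule that uses only spot instances has downtime at least $w(T)$ on $[0,T)$.
\end{lemma}

We say that a placement policy has \emph{guarantee} $(a,b)$, where $a,b\ge0$, if its expected downtime is at most $aT+b(w(T)+d)$ for every horizon and input.

Clocked Marking (Algorithm~\ref{alg:mark}) records the set of open windows each time the clock advances by $d$, starting from a random offset. It stays within this \emph{cohort} until all its windows have closed. It launches an instance only when the selected window changes.

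\begin{algorithm}[t]
\caption{Clocked Marking}\label{alg:mark}
\begin{algorithmic}[1]
\State Draw $\theta$ uniformly from $(0,d)$
\For{$z=\theta,\ \theta+d,\ \theta+2d,\dots$}
\State Draw a fresh uniform ranking of the markets
\While{$w(t)<z$} \Comment{early part}
\State Use the best-ranked open window, if any
\EndWhile
\State $\mathcal C\gets$ the windows that are open now
\While{a window of $\mathcal C$ is open} \Comment{late part}
\State Use the best-ranked open window of $\mathcal C$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mark}
For every $d>0$, Clocked Marking has guarantee $(0,H)$, and no online placement policy has guarantee $(0,b)$ with $b<H$. For every $h\ge0$, Clocked Marking also has guarantee
\[
\big(1-(1+h)e^{-h},\ He^{-h}+2\big).
\]
\end{theorem}

For loose deadlines we use a simpler policy, \emph{Random Market}. It picks one market uniformly and uses every window of that market in full. Whenever the clock stands still, some window has been open for at least $d$ units of real time. The policy is then computing with probability at least $1/n$. Hence it has guarantee $(1-1/n,\,1/n)$.

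\subsection{Meeting the Deadline}

\mars{} (Algorithm~\ref{alg:mars}) cuts the horizon into $M$ blocks. It gives each block its own clock, computed from the windows clipped to that block. By Lemma~\ref{lem:clock}, the final reading $w_k$ in block $k$ is downtime that no choice of markets could have avoided.

\mars{} rents on demand more often when the recent readings are high. Once the readings add up to $y$, further readings essentially force \opt{} to rent on demand too, and \mars{} changes how strongly it reacts. For parameters $p\in[0,1]$, $\lambda\ge0$ and $c>0$, put $q=1-p$ and
\[
Q_1(u)=(q+\lambda y-\lambda u)^+,\qquad Q_2(u)=(q+\lambda y-cu)^+ .
\]

\begin{algorithm}[t]
\caption{\mars{}}\label{alg:mars}
\begin{algorithmic}[1]
\State \textbf{Input:} a placement policy and parameters $p,\lambda,c$
\State $M\gets\lceil d^{-2/3}\rceil$, $\eta\gets d^{1/3}$, $\varepsilon\gets d^{1/4}$, $\hat u_1\gets0$
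\For{blocks $k=1,\dots,M$, each of length $1/M$}
\State Stage $i\gets1$ if $\sum_{j<k}w_j<y$, otherwise $i\gets2$
\State $q_k\gets(1-\varepsilon)Q_i(\hat u_k)$
\State With probability $q_k$, run the placement policy afresh in this block; otherwise rent on demand
\State $u_k\gets Mw_k$, \quad $\hat u_{k+1}\gets\hat u_k+\eta(u_k-\hat u_k)$
\EndFor
\State \textbf{At all times:} stop if the job is complete. If the downtime reaches $\beta y-d$, finish the job on demand.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mars}
Let the placement policy have guarantee $(a,b)$. Put $f=a+by$ and
\[
\Delta=\Big(\max_{u\in[0,1]}Q_2(u)(a+bu)-qa-\lambda fy\Big)^+ .
\]
Suppose that
\begin{equation}\label{eq:cond}
\lambda y\le p,\qquad \lambda f\le qb,\qquad qf+\Delta\le\beta y .
\end{equation}
Then \mars{} always meets the deadline. Uniformly over inputs, its expected on-demand compute is at most $p+c\gamma+o(1)$, where $\gamma$ is that of \opt{}. Its competitive ratio is at most
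\[
\max\{1+(K-1)p/L,\ c\}.
\]
\end{theorem}

\subsection{Optimality of \mars{}}

Let $y_n$ be the largest $y$ such that
\begin{equation}\label{eq:yn}
\sum_{m=1}^n\Big(Hy-\frac1m\Big)^+\le1-Hy .
\end{equation}
Substitution gives $y_n=1/n$ for $n\le4$, and $1/(nH)\le y_n\le1/n$ for all $n$. Also put
\[
B=\frac{1-e^{-Hy}}{y}.
\]
The upper bounds in the next two theorems are attained by \mars{}.

\begin{theorem}\label{thm:exact}
Let $n\ge2$ and $\beta=1$.
\begin{enumerate}
\item[(a)] If $y\ge1/2$, then for every $K>1$,
\[
\CR=1+(K-1)\frac{n-1}{n-L}.
\]
\item[(b)] If $y\le y_n$ and $K\ge9/(4y)$, then
\[
\CR=1+\frac{K-1}{L}\Big(1-\frac1H\Big).
\]
The lower bound holds for every $K>1$.
\item[(c)] For every $y$, and every $K$ that is large enough in terms of $n$ and $y$,
\[
1-\frac1B\ \le\ \frac{L(\CR-1)}{K-1}\ \le\ 1-\frac1{B+2}.
\]
\end{enumerate}
\end{theorem}

For example, at $K=10$ and $L/D=3/4$, the optimal ratio is $5$ with two markets and $7.24$ with four.

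\begin{theorem}\label{thm:phase}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] Fix $n\ge1$, $y<1/n$ and $\bar\beta\in(H,1/y)$. For $\beta\in[1,\bar\beta]$,
\[
\CR(\beta)=\begin{cases}
\Theta\big(\sqrt K+K(H-\beta)\big) & \beta\le H,\\[2pt]
\Theta\big(\min\{\sqrt K,\ \frac1{\beta-H}\}\big) & \beta>H,
\end{cases}
\]
with constants that depend only on $n$, $y$ and $\bar\beta$.
\item[(b)] Let $n\ge2$, $y\ge1/2$ and $\beta^*=(1-L/n)/y$. Then
\[
0\le\CR(\beta)-\frac{K-1}{L}\Big(1-\frac{\beta}{\beta^*}\Big)^+\le1 .
\]
\item[(c)] For any fixed $n$, $y$ and $\beta\in[1,1/y)$, we have $\CR(\beta)=\Omega(K)$ if $\beta<B$, and $\CR(\beta)=O(1)$ if $\beta>B+2$.
\end{enumerate}
\end{theorem}

In part (a) the critical speed-up can be small. It is about $10\%$ for eight markets and $5\%$ slack. In part (b) it is exactly a factor of $n$, and the ratio at the threshold is bounded.

For $n=\beta=1$, part (a) gives the order $\sqrt K$ found in \cite{ross}, at every fixed deadline. So the linear lower bound stated in \cite{ross} for tight deadlines does not carry over to our model. Its proof fixes the on-demand probabilities in advance, whereas \mars{} adapts them to what it has observed.

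\begin{corollary}\label{cor}
(i) Suppose that changeover time is billed at the price of the instance. Then Theorem~\ref{thm:phase}(a) and (c) hold unchanged, and the bounds on $\CR$ in Theorems~\ref{thm:two} and~\ref{thm:exact} hold up to a factor $D/L$.

(ii) Suppose that the scheduler may hold an instance in every market at once, paying for each from its launch, and that the job advances at unit rate whenever one of them is ready. Then with $\beta=1$ it can achieve ratio $O(n+\sqrt K)$ against the single-instance \opt{}. The constant depends only on $y$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clock}}]
Let $X(t)$ be the downtime up to time $t$. We show $X\ge w$ by induction over the launches. While nothing is computed, $X$ grows at unit rate, so the inequality persists. Suppose an instance launched at time $s$ in the window $[u,v)$ is computing at time $t$. Then
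\[
X(t)=X(s)+d\ge w(u)+d\ge w(t),
\]
because no age exceeds $d$.
\end{proof}

\begin{proof}[\textbf{Proof of the guarantees in Theorem~\ref{thm:mark}}]
In this proof we scale time so that $d=1$. We continue the clock and the policy past $T$ with no open windows.

\textbf{Phases.} For all but finitely many $z>0$, there is a unique time $\tau_z$ with $w(\tau_z)=z$. We ignore the exceptional values and their integer shifts, which have measure zero. Cohort $z$ consists of the windows that contain $\tau_z$. Let $e_z$ be the time at which the last of them closes, or $\tau_z$ if there are none. For $z<1$ put $e_{z-1}=0$.

A window $[u,v)$ of cohort $z-1$ satisfies $w(v)\le w(u)+1\le z$. Hence $e_{z-1}\le\tau_z$. So phase $z$ of the policy has early part $[e_{z-1},\tau_z)$ and late part $[\tau_z,e_z)$. These intervals do not depend on the rankings.

Call a time $t$ \emph{good} if one instance is held throughout $[t,t+1]$, and \emph{bad} otherwise. The total compute equals the measure of the good times, all of which lie in $[0,T)$. So the downtime $X$ on $[0,T)$ equals the measure of the bad times in $[0,T)$. For $s\le t$, let $N(s,t)$ be the number of markets with a window containing $[s,t]$, and let $F(s,t)=1-N(s,t)/n$.

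\textbf{Late part.} Fix a phase $z$ and write $\tau=\tau_z$. At a time $t\in[\tau,e_z)$, the window in use is uniform among the $N(\tau,t)$ open windows of the cohort, and it is kept until it closes. So $t$ is bad with probability
\begin{equation}\label{eq:late}
1-\frac{N(\tau,t+1)}{N(\tau,t)}\le H_{N(\tau,t)}-H_{N(\tau,t+1)} .
\end{equation}
The right side vanishes for $t\ge e_z$, and its integral over $t\ge\tau$ telescopes. Since $H-H_m\ge1-m/n$ for $0\le m\le n$, the expected bad measure of the late part is at most
\begin{equation}\label{eq:latesum}
\int_\tau^{\tau+1}H_{N(\tau,t)}\,dt\le H-\int_\tau^{\tau+1}F(\tau,t)\,dt .
\end{equation}

\textbf{Early part.} Let $s\in[e_{z-1},\tau_z)$. We claim that
\begin{equation}\label{eq:levels}
w(s)<z\le w(s)+1-\alpha(s).
\end{equation}
The first inequality holds because $s<\tau_z$. The second is immediate for $z<1$, since $\alpha(s)\le w(s)$. For $z>1$, we have $s\ge\tau_{z-1}$, and cohort $z-1$ has closed. So every window containing $s$ opened after $\tau_{z-1}$, which gives $w(s)-\alpha(s)\ge z-1$.

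By \eqref{eq:levels}, $\alpha<1$ throughout the early part, so the clock runs there. Hence $\tau_z-s=z-w(s)\le1$. Suppose the top-ranked market has a window containing $[s,s+1]$. That window then belongs to cohort $z$ and is used throughout $[s,s+1]$. Therefore $s$ is bad with probability at most $F(s,s+1)$.

\textbf{Averaging over the offset.} Put $Z=w(T)+1=w(T+1)$. The phases with $z\le Z$ cover $[0,T)$. Averaging over $\theta$ turns a sum over these phases into an integral over $z\in(0,Z)$.

Let $R$ be the set of times in $[0,T+1)$ at which the clock runs. The map $z\mapsto\tau_z$ carries Lebesgue measure on $(0,Z)$ to Lebesgue measure on $R$. The early parts lie in $R$. By \eqref{eq:levels}, the values of $z$ whose early part contains a given time $s$ have measure at most $1-\alpha(s)$. Together with \eqref{eq:latesum}, this gives
\[
\E X\le HZ+\int_R G(s)\,ds,
\]
where
\[
G(s)=(1-\alpha(s))F(s,s+1)-\int_s^{s+1}F(s,t)\,dt .
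\]
It remains to show that $\int_RG\le0$.

\textbf{Cancellation.} The function $nF$ is a sum of one indicator per market, so we can split $nG$ by market. A market with no open window at $s$ contributes $-\alpha(s)\le0$. A market whose window contains $[s,s+1]$ contributes $0$. In the remaining case the market has a window $[u,v)$ with $s\in[\max\{u,v-1\},v)$, and it contributes
\[
(1-\alpha(s))-(s+1-v)=v-s-\alpha(s).
\]
Fix this window, and let $[s_1,s_2)$ be a maximal interval of $R\cap[\max\{u,v-1\},v)$. We claim that on this interval
\begin{equation}\label{eq:reflect}
v-s-\alpha(s)\le s_1+s_2-2s .
\end{equation}

If $s_2=v$, the window itself has age at least $s-s_1$, which gives \eqref{eq:reflect}.

If $s_2<v$, the clock stands still at $s_2$, so some window has age $1$ at that time. It opened no later than $s_2-1<s_1$. Hence it is open at $s$, with age $1-(s_2-s)$. Since $v\le s_1+1$, we again obtain \eqref{eq:reflect}.

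The right side of \eqref{eq:reflect} integrates to zero over $[s_1,s_2)$. Thus $\int_RG\le0$, and $\E X\le H(w(T)+1)$.

\textbf{The second guarantee.} In each phase, count the early part and the last unit of the late part as entirely bad. They have total length at most $2$. At any other time $t$ of the phase, put
\[
\xi(t)=\ln N(\tau,t)-\ln N(\tau,t+1).
\]
By concavity, the probability on the left of \eqref{eq:late} is
\[
1-e^{-\xi(t)}\le1-(1+h)e^{-h}+e^{-h}\xi(t).
\]
The integral of $\xi$ over these times telescopes to at most $\ln n\le H$ per phase. All these times lie in $[0,T)$, and the expected number of phases with $z\le Z$ is $Z$. Summing gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mars}}]
The last line of the algorithm keeps the downtime before completion at most $\beta y$. So the deadline is always met.

Fix an input. Call the run of all $M$ blocks without that line the \emph{plan}. The stages and the numbers $u_k,\hat u_k,q_k\in[0,1]$ depend only on the input. Hence the blocks of the plan are independent.

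\textbf{Comparison with \opt{}.} Restrict \opt{} to one block, drop its on-demand instances, and relaunch the spot instance that it holds at the start of the block, if any. This loses at most $d$ of spot compute. The total spot compute of \opt{} is $L-\gamma$, so Lemma~\ref{lem:clock} gives $\sum_kw_k\le y+\gamma+Md$. Let $S_i$ be the set of blocks in stage $i$. If $S_2$ is nonempty, the readings in $S_1$ add up to at least $y$. Therefore
\begin{equation}\label{eq:stages}
\sum_{S_1}\frac{u_k}M\le y+\frac1M,\qquad \sum_{S_2}\frac{u_k}M\le\gamma+Md .
\end{equation}

\textbf{Replacing $u_k$ by $\hat u_k$.} Let $Q$ be a Lipschitz function on $[0,1]$ with antiderivative $\Gamma$. Then
\[
\Gamma(\hat u_{k+1})-\Gamma(\hat u_k)=\eta\,Q(\hat u_k)(u_k-\hat u_k)+O(\eta^2).
\]
Each stage consists of consecutive blocks, so summing gives
\begin{equation}\label{eq:calib}
\frac1M\sum_{S_i}Q(\hat u_k)(u_k-\hat u_k)=O\Big(\frac1{\eta M}+\eta\Big)=O(d^{1/3}).
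\end{equation}
Taking $Q=1$ shows that \eqref{eq:stages} also holds for $\hat u_k$, up to $O(d^{1/3})$.

\textbf{Downtime of the plan.} Block $k$ has expected downtime at most $q_k(a+bu_k)/M+(b+1)d$. By \eqref{eq:calib}, the expected total is at most
\begin{equation}\label{eq:plan}
\frac{1-\varepsilon}M\sum_{i=1,2}\sum_{S_i}Q_i(\hat u_k)(a+b\hat u_k)+O(d^{1/3}).
\end{equation}
Put $A=qa+\lambda fy\ge0$ and $\nu=qb-\lambda f\ge0$, so that $A+\nu y=qf$. For $u\ge0$,
\[
\big(q-\lambda(u-y)\big)\big(f+b(u-y)\big)\le qf+\nu(u-y)=A+\nu u .
\]
The right side is nonnegative, so $Q_1(u)(a+bu)\le A+\nu u$. By definition, $Q_2(u)(a+bu)\le A+\Delta$ on $[0,1]$. Hence, by \eqref{eq:stages} and \eqref{eq:cond}, the expression \eqref{eq:plan} is at most
\begin{align*}
&(1-\varepsilon)(A+\nu y+\Delta)+O(d^{1/3})\\
&\qquad\le(1-\varepsilon)\beta y+O(d^{1/3}).
\end{align*}
The block downtimes are independent and lie in $[0,1/M]$. By Hoeffding's inequality, their sum reaches $\beta y-d$ with probability at most $\exp(-\Omega(M\varepsilon^2))=o(1)$. Outside this event, \mars{} follows the plan until the job is complete.

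\textbf{Cost.} In stage 1 we have $1-q_k\le\varepsilon+p-\lambda y+\lambda\hat u_k$. In stage 2 the same holds with $c\hat u_k$ as the last term. By \eqref{eq:stages}, the expected on-demand compute is at most $p+c\gamma+o(1)$. The ratio is therefore at most
\[
\frac{L+(K-1)(p+c\gamma)}{L+(K-1)\gamma}+o(1),
\]
and this fraction is at most $\max\{1+(K-1)p/L,\,c\}$.
\end{proof}

We will use two bounds on $\Delta$. Since $Q_2(u)\le q+\lambda y$ and $uQ_2(u)\le(q+\lambda y)^2/(4c)$, we always have
\begin{equation}\label{eq:delta}
\Delta\le b\Big(\frac{(q+\lambda y)^2}{4c}-\lambda y^2\Big)^+ .
\end{equation}
Also, $(q-u)^+(a+bu)\le qa$ when $a\ge b$. Hence
\begin{equation}\label{eq:delta0}
\Delta=0\quad\text{if } a\ge b,\ \lambda=0,\ c=1 .
\end{equation}

\medskip
For the lower bounds we use random inputs. A scheduler with ratio $C$ has expected cost at most $C$ times the expected cost of \opt{}. The difficulty is that the scheduler may time its on-demand rentals to cover the riskiest moments. Part (ii) of the next lemma shows when the changeover delay cancels this gain.

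\begin{lemma}\label{lem:risk}
Let $J$ be a time interval and $\ell:J\to[0,1]$ a fixed step function. Suppose that for each $t\in J$, given the input up to time $t$, each open window closes in $(t,t+d]$ with probability at least $\ell(t)$. Let $X_J$ and $P_J$ be the expected downtime and expected on-demand compute in $J$ of any online scheduler or placement policy.
\begin{enumerate}
\item[(i)] We have $X_J+P_J\ge\int_J\ell-d$.
\item[(ii)] Suppose $f\in[0,1]$ satisfies
\begin{equation}\label{eq:even}
\int_I(f-\ell)\le(1-f)d
\end{equation}
for every interval $I\subseteq J$. Then $X_J\ge f(|J|-P_J)-2d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U\subseteq J$ be the set of times at which a spot instance is held. Spot compute at time $t+d$ requires an instance that is held at time $t$ and whose window survives to $t+d$. The choice of that instance depends only on the input up to time $t$ and on independent coins. So the expected spot compute in $J$ satisfies
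\begin{equation}\label{eq:spot}
|J|-X_J-P_J\le d+\E\int_U(1-\ell).
\end{equation}
Replacing $U$ by $J$ gives (i).

For (ii), fix an outcome. Remove from $J$ the holding periods of all on-demand instances that complete their changeover. The remainder contains $U$; let $I_1,I_2,\dots$ be its maximal intervals. Each of these except the last is followed by a full on-demand changeover inside $J$. So $\sum_j(|I_j|+d)$ is at most $|J|+d$ minus the on-demand compute in $J$. By \eqref{eq:even},
\[
\int_{I_j}(1-\ell)\le(1-f)(|I_j|+d).
\]
Thus the right side of \eqref{eq:spot} is at most $(1-f)(|J|-P_J)+2d$, which gives (ii).
\end{proof}

\noindent\textbf{Elimination rounds.} Measure time within a round in units of $d$. At the start of a round of length $T\ge n$, every market opens a window. The windows close one at a time, in a uniformly random order, at fixed times $\sigma_n<\dots<\sigma_1=T$. We require $\sigma_n\ge1$ and $\sigma_{m-1}\ge\sigma_m+1$. Different rounds are independent.

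Lemma~\ref{lem:risk} applies with $\ell=1/m$ on $[\sigma_m-1,\sigma_m)$ and $\ell=0$ elsewhere. In real time, $\ell$ integrates to $Hd$ over a round. An offline schedule takes the last window to close, and has downtime $d$ per round.

\begin{proof}[\textbf{Proof of optimality in Theorem~\ref{thm:mark}}]
On $k$ rounds, the clock reads at most $kd$ by Lemma~\ref{lem:clock}. By Lemma~\ref{lem:risk}(i), every online placement policy has expected downtime at least $(kH-1)d$. Let $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:space}
If $T\ge1/y_n$, the closing times can be chosen so that every sequence of consecutive rounds of length $T$ satisfies \eqref{eq:even} with $f=H/T$.
\end{lemma}

\begin{proof}
Work in units of $d$, and put $\Phi(t)=\int_0^t(f-\ell)$. It suffices to keep $\Phi$ in $[0,1-f]$ and to return it to $0$ at the end of the round.

Lay out the unit intervals on which $\ell=1/m$ in the order $m=n,\dots,1$. Place those with $1/m<f$ back to back from time $0$. They raise $\Phi$ to $\sum_m(f-1/m)^+$, which is at most $1-f$ by \eqref{eq:yn}. Before each remaining interval, insert a pause with $\ell=0$ until $\Phi$ reaches $1-f$. The interval then lowers $\Phi$ by $1/m-f\in[0,1-f]$.

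The last interval has $m=1$, so it lowers $\Phi$ to $0$. Since $\ell$ integrates to $H$, the total length is $H/f=T$, as required.
\end{proof}

\begin{lemma}\label{lem:lower}
We have
\[
L\cdot\CR(\beta)\ge1-\beta y+(K-1)\Big(1-\frac{\beta y}f\Big)^+
\]
in each of these cases: (a) $y\ge1/2$ and $f=1-L/n$; (b) $y\le y_n$ and $f=Hy$; (c) $y$ is arbitrary and $f=By$.
\end{lemma}

\begin{proof}
Suppose a random input satisfies \eqref{eq:even} on an interval $J$ of length $1-o(1)$, and \opt{} has expected cost $L+o(1)$. Since $X_J\le\beta y$, Lemma~\ref{lem:risk}(ii) gives $P_J\ge1-\beta y/f-o(1)$, and the bound follows. We construct such inputs.

In cases (a) and (b), use $\lfloor y/d\rfloor-1$ rounds of length $T=1/y$ in units of $d$, followed by one window that lasts until the deadline. The rounds cover an interval $J$ of length $1-O(d)$. An offline schedule with downtime $d$ per round has total downtime at most $y$, so \opt{} pays $L$.

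In case (b), take the rounds from Lemma~\ref{lem:space}.

In case (a) we have $1<T\le2$, and we use a different round. All markets open a window at time $0$. One of these, chosen uniformly, closes at time $T$, and the others close at time $1$. Then $1-\ell$ equals $1/n$ on $[0,T-1)$ and $0$ on $[T-1,T)$. Its mean is $L/n=1-f$. So the integral of $f-\ell$ rises by
\[
(T-1)\Big(\frac1n-\frac Ln\Big)=\frac Ln=1-f
\]
and then falls back to $0$ in each round. This gives \eqref{eq:even}.

In case (c), fix $0<h<Hy$. Cut the time axis of each market into abutting windows by an independent Poisson process of rate $h/d$. Then \eqref{eq:even} holds on $[0,1)$ with both $\ell$ and $f$ equal to $1-e^{-h}$.

At the start and after each revocation, an offline schedule can take the open window that closes last. The times between its launches are independent maxima of $n$ exponential variables, with mean $Hd/h$. By the law of large numbers, its downtime is at most $y$ with probability $1-o(1)$. Since \opt{} never pays more than $KL$, its expected cost is $L+o(1)$. Finally, let $h\uparrow Hy$.
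\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:two}}]
Leave all but two markets empty. Since $y_2=1/2$, cases (a) and (b) of Lemma~\ref{lem:lower} cover every $y$. They give $\CR\ge1+(K-1)/(2-L)$ and $\CR\ge1+(K-1)/(3L)$, respectively. Both are at least $(K+2)/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
The lower bounds are Lemma~\ref{lem:lower} with $\beta=1$. For the upper bounds we apply Theorem~\ref{thm:mars} with $q=y/f$. The third condition of \eqref{eq:cond} then reads $\Delta=0$.

(a) Use Random Market, so that $f=1-L/n$ and $a\ge b$. Take $\lambda=0$ and $c=1$. Then \eqref{eq:cond} holds by \eqref{eq:delta0}, and $p/L=(n-1)/(n-L)$.

(b) Use the guarantee $(0,H)$, so that $q=1/H$ and $p\ge1/3$. Take
\[
\lambda=\frac{\min\{p,q\}}y,\qquad c=\frac{(q+\lambda y)^2}{4\lambda y^2}.
\]
Then \eqref{eq:cond} holds by \eqref{eq:delta}. If $q\le p$ then $c=q/y\le1/(2y)$. Otherwise $c=1/(4py)\le3/(4y)$. For $K\ge9/(4y)$ we get $c\le K/3\le1+(K-1)p/L$, as required.

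(c) Use the second guarantee of Theorem~\ref{thm:mark} with $h=Hy$. Then $f=(B+2)y$ and $q=1/(B+2)\le p$. Take $\lambda=qb/f$, so that $\lambda y\le q\le p$, and take $c=1/(4\lambda y^2)$. Then \eqref{eq:cond} holds by \eqref{eq:delta}. Since $c$ does not depend on $K$, the first term of the maximum dominates for large $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:phase}}]
\textbf{Parts (b) and (c).} The lower bounds follow from Lemma~\ref{lem:lower}(a) and (c). For the upper bound in (b), use Random Market with $q=\min\{1,\beta/\beta^*\}$, $\lambda=0$ and $c=1$, and apply \eqref{eq:delta0}.

For the upper bound in (c), use the second guarantee of Theorem~\ref{thm:mark} with $h=Hy$, so that $f=(B+2)y<\beta y$. Take
\begin{equation}\label{eq:above}
p=\lambda=0,\qquad c=\frac b{4(\beta y-f)} .
\end{equation}
Then \eqref{eq:cond} holds by \eqref{eq:delta}, and the ratio is at most $\max\{1,c\}$.

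\textbf{Upper bounds in (a).} Use the guarantee $(0,H)$, so that $f=Hy$. For $\beta>H$, the choice \eqref{eq:above} gives ratio $O(1/(\beta-H))$.

For any $\beta$, put $\kappa=1/(2\sqrt K)$ and take
\[
q=(1-\kappa)\min\Big\{1,\frac\beta H\Big\},\quad \lambda=\frac{\kappa}{Hy},\quad c=\frac1{4\lambda y^2}.
\]
Then $p\ge\kappa$ and $q\ge1/(2H)$, so $\lambda y\le\min\{p,q\}$. Also $qf\le\beta y$, and $\Delta=0$ by \eqref{eq:delta}. So \eqref{eq:cond} holds. Since $p\le\kappa+(1-\beta/H)^+$ and $c=H\sqrt K/(2y)$, the ratio is $O(\sqrt K+K(H-\beta)^+)$.

\textbf{The linear lower bound in (a).} Use $\lfloor y/d\rfloor-1$ elimination rounds of length $1/y>n$, with any allowed closing times, followed by one window that lasts until the deadline. Then \opt{} pays $L$. By Lemma~\ref{lem:risk}(i), the scheduler's expected on-demand compute is at least $(H-\beta)y-o(1)$. Hence $\CR(\beta)\ge(K-1)(H-\beta)y$.

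\textbf{The critical lower bound in (a).} Put $\delta=y(\beta-H)^+$. Suppose that ratio at most $C$ is achieved for a sequence of delays $d\to0$. It remains to show that
\begin{equation}\label{eq:goal}
C=\Omega\big(\min\{\sqrt K,\ 1/\delta\}\big),
\end{equation}
where $1/0=\infty$. The input with one permanent window shows that $C\ge1-\bar\beta y=\Omega(1)$. Put
\[
g=2\Big(\delta+\frac C{K-1}\Big),\qquad g_0=\min\Big\{\frac y2,\ y_n(1-ny)\Big\}.
\]
If $g>g_0$, then $C=\Omega(K)$ or $\delta=\Omega(1)$, and \eqref{eq:goal} follows. So assume $g\le g_0$.

The input starts with no open window during $[0,g)$. Next come $\lfloor(y-g)/d\rfloor-1$ elimination rounds of length $n$. They end at a time $t_*\le ny$. On $J=[t_*,1)$ there are two continuations.

\emph{Calm continuation.} One window covers all of $J$. An offline schedule that idles during $[0,g)$ has downtime at most $g+(y-g-d)+d=y$. So \opt{} pays $L$.

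\emph{Volatile continuation.} The interval $J$ is divided into $\lfloor g/d\rfloor$ equal elimination rounds. In units of $d$, their length is at least $|J|/g\ge1/y_n$. We space them as in Lemma~\ref{lem:space}, so \eqref{eq:even} holds with $f=Hg/|J|+o(1)$. An offline schedule that rents on demand during $[0,g)$ has downtime at most $d+(y-g-d)+g=y$. So \opt{} pays at most $L+(K-1)g$.

Let $P_0$ be the scheduler's expected on-demand compute before $t_*$. It is the same for both continuations, and the calm one forces $P_0\le C/(K-1)$. Apply Lemma~\ref{lem:risk}(i) on $[0,t_*)$, with $\ell=1$ on $[0,g)$. The expected downtime before $t_*$ is at least
\[
g+H(y-g)-P_0-o(1).
\]
The total downtime is $\beta y\le Hy+\delta$. Therefore
\[
X_J\le(H-1)g+\delta+P_0+o(1)\le\Big(H-\frac12\Big)g+o(1).
\]
In the volatile continuation, Lemma~\ref{lem:risk}(ii) gives
\[
X_J\ge Hg\Big(1-\frac{P_J}{|J|}\Big)-o(1).
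\]
Together these give $P_J\ge(1-ny)/(2H)-o(1)$. Comparing costs in the volatile continuation, and using $L\le1$, we obtain
\begin{align*}
(K-1)\frac{1-ny}{2H}&\le C\big(1+(K-1)g\big)\\
&=C+2C^2+2C(K-1)\delta .
\end{align*}
One of the last three terms is $\Omega(K)$, and each possibility implies \eqref{eq:goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
(i) Billing changeovers never lowers a cost. \mars{} makes at most $M+1$ on-demand launches and spends at most $\beta y$ in changeovers. So its bill rises by at most $\beta y+o(1)$, and each upper bound rises by at most $\beta y/L$. Each of these bounds is at least $1$, so for $\beta=1$ it grows by at most the factor $1+y/L=1/L$.

The offline schedules in our lower bounds make at most one on-demand launch. Their bills, which are at least $L$, rise by at most $y+o(1)$. So each lower bound still holds after multiplication by $L$.

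(ii) Hold an instance in every open window. Whenever the clock stands still, one of these instances is ready, so this placement has guarantee $(0,1)$. The proof of the on-demand bound in Theorem~\ref{thm:mars} uses nothing else about the placement. Apply it with $p=\lambda y=1/(2\sqrt K)$ and $c=\sqrt K/(2y)$, which satisfy \eqref{eq:cond} by \eqref{eq:delta}. The spot bill is at most $n$, and the expected on-demand bill is at most $K(p+c\gamma)+o(1)$. Since \opt{} pays at least $\max\{L,K\gamma\}$, the ratio is $O(n+\sqrt K)$.
\end{proof}

\section{Final Thoughts}

For long jobs with slack below $D/n$, the dependence of the optimal ratio on $K$ is decided by whether the scheduler has less than, exactly, or more than $H_n$ times the offline slack. With two or more markets, randomization alone cannot remove the linear dependence. A speed-up that reaches the harmonic threshold can, and so can replication.

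Several questions remain open. For $n\ge3$ and intermediate deadlines, we locate the critical slack factor only between $B$ and $B+2$. We do not know the exact ratio for tight deadlines and small $K$, or the constant in front of $\sqrt K$ at the threshold. Unequal spot prices and unequal migration delays are not covered. Finally, our hard inputs revoke instances on the time scale of the changeover delay, and we have not measured how closely real traces approach this worst case.

\end{document}
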